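# Stable False Selections of the Lasso through Skewed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Lasso with a fixed bounded design, $n$ observations, $p$ variables and i.i.d. subgaussian noise. Procedures that intersect supports, such as the Bolasso, rely on irrelevant variables being unstable when the regularization parameter is of order $n^{-1/2}$. This instability is derived from a Gaussian approximation. We show that both hold for $p\ll n^{1/2}$ and may fail beyond. For well-conditioned designs, the whole law of the selected sign pattern is within $O(p/n^{1/2})$ of its Gaussian counterpart in total variation, even for lattice noise. For every noise with a non-zero third moment, we construct well-conditioned designs that attain this rate. On these designs, with no signal at all, a fixed variable is selected with probability $1-O(e^{-cp^2/n})$, against less than $0.005$ under Gaussian noise. It also survives the bootstrap of pairs.

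## 1 Introduction

The Lasso [22] may select an irrelevant variable with probability tending to one. The usual cause is correlation with relevant variables [17, 24]. Bach [1, 2] observed that, for a regularization parameter of order $n^{-1/2}$, every irrelevant variable is left out with positive probability, so that intersecting supports over several datasets or bootstrap replications removes it.

When $p$ grows, the analysis in [2] replaces the noise by Gaussian noise. The error is of order $p^2/n^{1/2}$ for one sign pattern, and selection probabilities of single variables carry a further term [2, Propositions 2.4 and 2.7]. That paper notes that these powers of $p$ could be improved. Here we determine how far, and we show that what fails beyond the limit is the instability itself.

Berry-Esseen inequalities for convex sets give an error of order $p^{7/4}/n^{1/2}$ for one pattern [5], or $p^{5/4}/n^{1/2}$ up to logarithms [10]; see [15, 25] for recent progress and [13] for polytopes. However, a general event about the selected model is a union of up to $3^p$ polyhedra. Invariance principles for arbitrary functions of halfspaces [9, 11] do not give the rate $p/n^{1/2}$. Wasserstein bounds do, up to a logarithm [23], but only for Lipschitz functions. The ratio $p^2/n$ is known to govern central limit theorems under smoothness assumptions [8, 19], and the bias of M-estimators with asymmetric errors [16]. With discrete noise, though, the underlying sum is at total variation distance one from every Gaussian vector (discrete normal approximations are studied in [4]). To our knowledge, the sharp rate for the selected model was not known.

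In Section 2, we give matching upper and lower bounds, without logarithmic factors. In Section 3, we draw the consequences for intersection procedures. The false selection that we exhibit differs from those of [17, 20, 24], which are caused by relevant variables, since our model has none. It is also highly reproducible across datasets, the property studied in [21]. All proofs are in the appendices.

**Notations.** We write $\|x\|$ for the Euclidean norm and $\|x\|_q$ for the $\ell^q$-norm. The $j$-th column of a matrix $A$ is $A_j$, and $A_T$ collects the columns indexed by $T$. The vector of ones is $\mathbf 1$, and $\Phi$ is the standard normal distribution function. The integral of $f$ under a measure $\Gamma$ is $\Gamma(f)$. Constants $c,C>0$ may change from line to line.

**The Lasso.** Given $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and $\mu\ge0$, let $\hat w$ minimize
$$\frac1{2n}\|y-Xw\|^2+\mu\|w\|_1,$$
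and let $\hat J$ be its support. We set $\nu=\mu n^{1/2}$.

## 2 Gaussian Approximation of the Selected Model

We use the assumptions of [2], rescaled so that the noise variance and the bound on the design equal one.

- **(A1)** *Linear model:* $y=X\mathbf w+\varepsilon$, where the $\varepsilon_i$ are i.i.d. with mean zero and variance one.
- **(A2)** *Subgaussian noise:* $\mathbb Ee^{s\varepsilon_1}\le e^{\tau^2s^2/2}$ for all real $s$.
- **(A3)** *Bounded design:* $|X_{ij}|\le1$ for all $i,j$.
- **(A4)** *Full rank design:* $Q=X^\top X/n\succeq\lambda I$, with $\lambda>0$.

Let $\hat w^{\rm G}$ be the estimate obtained when $\varepsilon$ is replaced by a standard normal vector $G$. We define
$$\kappa=\mathbb E\varepsilon_1^3,\qquad \Lambda=\max\{1,\lambda_{\max}(Q)\},\qquad \chi=\min\{\Lambda^2,p^{1/2}\},\qquad \delta=\frac{\chi p}{n^{1/2}}.$$
Designs are called *well-conditioned* when $1/\lambda$ and $\Lambda$ are bounded.

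### 2.1 Upper bound

The first result covers all events about the sign pattern at once (see proof in Appendix C).

**Proposition 2.1.** *Assume (A1-4). There exists $C$, depending only on $\tau$ and $\lambda$, such that for all $\mathbf w\in\mathbb R^p$, all $\mu\ge0$ and all $\mathcal P\subset\{-1,0,1\}^p$,*
$$\big|\mathbb P(\operatorname{sign}\hat w\in\mathcal P)-\mathbb P(\operatorname{sign}\hat w^{\rm G}\in\mathcal P)\big|\le C\delta .$$

The error is $O(p/n^{1/2})$ for well-conditioned designs and $O(p^{3/2}/n^{1/2})$ in all cases. No sparsity, minimal signal strength or noise density is required.

### 2.2 Lower bound

The rate $p/n^{1/2}$ is attained by the sign of a single coefficient (see proof in Appendix D).

**Proposition 2.2.** *Assume (A1-2), $\kappa\ne0$ and $\mathbf w=0$. There exist $c,C,\lambda,\nu>0$, depending only on the law of the noise, with the following property. For all $p\ge C$ and $n\ge Cp$, there is a design satisfying (A3) and $\lambda I\preceq Q\preceq I$ such that, for $\mu=\nu n^{-1/2}$,*
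$$\mathbb P(\hat w_1>0)-\mathbb P(\hat w_1<0)\ge c\min\{1,p/n^{1/2}\}.$$

The left-hand side vanishes for Gaussian noise, by symmetry. Thus, for skewed noise, the Gaussian approximation holds for all well-conditioned designs if and only if $p^2/n\to0$.

### 2.3 Low regularization

After Proposition 2.6 of [2], Bach asks for a bound on the probability of a zero coefficient that is polynomial in $p$ and has no term in $(\mu n)^{-1}$. We obtain one that is optimal for well-conditioned designs (see proof in Appendix C.3).

**Proposition 2.3.** *Assume (A1-4). Then $\mathbb P(\exists j,\ \hat w_j=0)\le 2\lambda^{-1/2}p\nu+C\delta$. If $X$ consists of $p$ columns of a Hadamard matrix of even order, the noise is uniform on $\{-1,1\}$, $\mathbf w=0$ and $\nu\le1$, then this probability is at least $c\min\{1,p\nu+p/n^{1/2}\}$.*

## 3 Support Estimation by Intersection

In this section $\mathbf w=0$, so the correct support is empty and consistency conditions such as that of [24] hold trivially. We denote by $\hat J^\cap$ the intersection of the supports of $m$ replications.

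### 3.1 Unstable irrelevant variables

For Gaussian noise, instability holds whatever the number of variables and their correlations. Proposition 2.1 transfers it to other noises (see proof in Appendix C.3).

**Proposition 3.1.** *Assume (A1-4) and $\mathbf w=0$. For every $j$,*
$$\mathbb P(\hat w^{\rm G}_j\ne0)\le2\Phi(-\nu/Q_{jj}^{1/2}),\qquad \mathbb P(\hat w_j\ne0)\le2\Phi(-\nu)+C\delta .$$

With $m$ independent copies of the data, we get $\mathbb P(\hat J^\cap\ne\varnothing)\le p(2\Phi(-\nu)+C\delta)^m$. For fixed $\nu>0$ and well-conditioned designs, $O(\log p)$ copies therefore suffice as long as $p^2/n\to0$.

### 3.2 A stable irrelevant variable

Beyond this threshold, the conclusion is reversed (see proof in Appendix D). Let $\hat w^*$ be any Lasso estimate computed from $n$ pairs $(x_i,y_i)$ drawn with replacement from the data.

**Proposition 3.2.** *The designs and constants of Proposition 2.2 can be chosen so that, in addition, $\mathbb P(\hat w_1^{\rm G}\ne0)<0.005$, while*
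$$\mathbb P(\hat w_1>0)\ge1-Ce^{-cp^2/n},$$
$$\mathbb P(\hat w^*_1>0)\ge1-Ce^{-cp^2/n}-Cn^{3/2}e^{-c(n/p)^{1/13}}.$$

By the union bound, removing the first variable takes at least of order $e^{cp^2/n}$ independent copies. If $n^{1/2+a}\le p\le n^{1-a}$ for a fixed $a>0$, and $m\le\exp(n^{a/14})$, then with probability tending to one this variable belongs to all $m$ bootstrap supports. The Bolasso keeps it, and so does every softer voting rule.

The mechanism is as follows. All columns of the design are spread evenly over the observations, but the Lasso nearly projects out one group of them. It then thresholds linear forms that put constant weight on blocks of only about $n/p$ observations. Skewness biases each thresholded form by about $(p/n)^{1/2}$. The first column has correlation about $p^{-1/2}$ with each of about $p$ such forms, so the biases add up to $p/n^{1/2}$.

## 4 Conclusion

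For skewed noise and well-conditioned designs, $p\asymp n^{1/2}$ is the exact limit of the Gaussian description of the selected model. It is also the limit for the instability of irrelevant variables under pure noise.

Our example uses a small constant $\nu$, which is the medium regularization of [2, Section 2.4]. The consistency results of [2, Section 3] take $\nu\asymp p^{-1/2}$, and we do not determine the best power of $p$ for that tuning. We also leave open the bootstrap of residuals, the threshold for symmetric noise at fixed $\nu$, and the gap between $p$ and $p^{3/2}$ when $\Lambda$ is unbounded.

## Appendix A. Probability results

We use the following known facts, where $Z$ is a standard normal vector.

**(P1)** If $f$ is 1-Lipschitz, then $f(Z)$ exceeds a median by more than $t\ge0$ with probability at most $\Phi(-t)$, and $\mathbb P(|f(Z)-\mathbb Ef(Z)|\ge t)\le2e^{-t^2/2}$. The 1-neighborhood of a set of Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+1)$. For locally Lipschitz $f$, $\operatorname{var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$. See [7].

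**(P2)** If $f$ is a polynomial of degree at most four, then $(\mathbb Ef(Z)^2)^{1/2}\le C\,\mathbb E|f(Z)|$ with $C$ universal [14].

**(P3)** If $f$ is convex and 1-Lipschitz, and $Y$ has independent coordinates in $[-1,1]$, then $\mathbb P(f(Y)>\mathbb Ef(Y)+t)\le e^{-t^2/8}$ [7, Theorem 6.10].

**(P4)** A sum $\sum_iY_i$ of independent centered variables with total variance one can be coupled with a standard normal variable $Z_1$ so that $\mathbb E(\sum_iY_i-Z_1)^4\le C\sum_i\mathbb EY_i^6$ [6].

**Lemma A.1.** *Let $Y_1,\dots,Y_k$ be independent, with $\mathbb Ee^{Y_j^2/C_1}\le2$ and $\mathbb EY_j^4\le C_1/N^2$. Let $f$ be convex and 1-Lipschitz, and put $\Delta=(k/N)^{1/2}$. If $N$ is large enough in terms of $\eta>0$ and $C_1$, then*
$$\mathbb P\big(f(Y)>\mathbb Ef(Y)+3\eta\Delta\big)\le2e^{-c\eta^2\Delta^2},$$
*where $c$ depends only on $C_1$.*

*Proof.* Let $Y'_j=Y_j1_{|Y_j|>1}$. Then $\mathbb E\|Y'\|^2\le C_1k/N^2\le\eta^2\Delta^2$. By Hölder's inequality,
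$$\mathbb Ee^{Y_j'^2/(4C_1)}\le1+2^{1/4}(C_1/N^2)^{3/4}\le e^{\eta^2/(8C_1N)}.$$
Hence $\mathbb P(\|Y'\|>\eta\Delta)\le e^{-\eta^2\Delta^2/(8C_1)}$. Now apply (P3) to $Y-Y'$. ∎

## Appendix B. Optimization lemmas

With $A=n^{-1/2}X$ and $b=n^{1/2}w$, the Lasso minimizes $\frac12\|y-Ab\|^2+\nu\|b\|_1$. When the noise equals $x\in\mathbb R^n$, we denote the solution by $b(x)$, and we set $z(x)=b(x)+A^\top(y-Ab(x))$. For $z\in\mathbb R^p$, let $\operatorname{pat}(z)_j=\operatorname{sign}(z_j)1_{|z_j|>\nu}$.

For a sign pattern $s$ with support $T$, let $\Pi_T$ be the projector on the range of $A_T$. We define $B=B^s\in\mathbb R^{n\times p}$ by
$$B_T=A_TQ_{TT}^{-1},\qquad B_{T^c}=(I-\Pi_T)A_{T^c}.$$
Note that $\lambda\le1$ and $\|B_j\|^2\le1/\lambda$.

**Lemma B.1.** *Assume (A3-4). For each $s$, there is an affine map $z^s$ with linear part $(B^s)^\top$ such that*
$$\operatorname{sign}b(x)=s\iff\operatorname{pat}z(x)=s\iff\operatorname{pat}z^s(x)=s,$$
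*and in that case $z(x)=z^s(x)$. Moreover, each $z_j(G)$ has a density bounded by $\lambda^{-1/2}$.*

*Proof.* Let $b^s_T=Q_{TT}^{-1}(A_T^\top y-\nu s_T)$, $b^s_{T^c}=0$ and $z^s=b^s+A^\top(y-Ab^s)$. The equivalences restate the optimality conditions.

Thus $z$ is a continuous piecewise affine function of $q=A^\top y$. The slope $\partial z_j/\partial q_j$ equals $1$ if $j\notin T$, and $(Q_{TT}^{-1})_{jj}\ge1/Q_{jj}\ge1$ if $j\in T$. Under Gaussian noise, $q_j$ given the other coordinates is normal with variance $1/(Q^{-1})_{jj}\ge\lambda$. The density bound follows. ∎

**Lemma B.2.** *For any design, let $r(y)$ be the residual of the Lasso without column $j$. The map $r$ is odd and 1-Lipschitz. If $|A_j^\top r(y)|>\nu$, every solution of the full problem has $\operatorname{sign}b_j=\operatorname{sign}A_j^\top r(y)$. Otherwise, some solution has $b_j=0$.*

*Proof.* By duality, $r(y)$ is the projection of $y$ on the symmetric convex set $\{r:|A_l^\top r|\le\nu\text{ for }l\ne j\}$. After minimizing over the other coordinates, the objective is $\nu|b_j|$ plus a differentiable convex function of $b_j$, whose derivative at zero is $-A_j^\top r(y)$. ∎

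## Appendix C. Proofs of upper bounds

Constants in this appendix depend only on $\tau$ and $\lambda$, and we may assume that $\delta$ is small. Put $n'=n/\chi^2=(p/\delta)^2$. Let $\Pi$ be the projector on the range of $A$, and $h_i=\Pi_{ii}$. Then $h_i\le p/(\lambda n)$ and $\sum_ih_i^2\le\delta^2/\lambda$. We define
$$f_3(x)=\sum_i\big[(\Pi x)_i^3-3h_i(\Pi x)_i\big],\qquad f_4(x)=\sum_i(\Pi x)_i^4 .$$
By the variance bound in (P1) and a direct computation,
$$\mathbb Ef_3(G)^2\le18\sum_ih_i^2\le C\delta^2,\qquad\mathbb Ef_4(G)=3\sum_ih_i^2\le C\delta^2.\tag{C.1}$$

We first compare the two noises, in relative error, on Gaussian-shaped windows. We then cover each sign pattern with such windows by means of sequential tests.

### C.1 A local limit theorem

Fix $B=B^s$, numbers $k_j>0$ and $a\in\mathbb R^p$, and set
$$\ell(x)=\exp\Big(-\frac12\sum_jk_j(B_j^\top x-a_j)^2\Big),\qquad K=\sum_jk_jB_jB_j^\top .$$
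Let $\Gamma$ be the normal law with density proportional to $\ell(x)e^{-\|x\|^2/2}$. Its covariance is $(I+K)^{-1}$, and its mean $\theta$ lies in the range of $A$. Put
$$S=\sum_j(k_j/n')^{2/3},\qquad\mathcal E=\delta+S+|\Gamma(f_3)|+\Gamma(f_4)^{1/2}.$$

**Lemma C.1.** *There exists $c_1>0$ such that, if $\mathcal E\le c_1$, then for all $j$ and $u>0$,*
$$\Big|\frac{\mathbb E\ell(\varepsilon)}{\mathbb E\ell(G)}-1\Big|\le C\mathcal E,\qquad\frac{\mathbb E\big[\ell(\varepsilon)1_{|B_j^\top(\varepsilon-\theta)|\ge u}\big]}{\mathbb E\ell(G)}\le Ce^{-k_ju^2/2}.$$

The proof uses three classical devices: exponential tilting, a positive definite majorant of the characteristic function as in [12], and a shift inequality of the kind used for lattices in [3].

*Proof.* **Step 1: Fourier formula.** Since $\nabla\log\ell(\theta)=\theta$,
$$\ell(x)=\ell(\theta)\,e^{\theta^\top(x-\theta)}\int e^{\mathrm i\zeta^\top(x-\theta)}\gamma(d\zeta),$$
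where $\gamma=N(0,K)$ is the law of $\zeta=Bt$ for independent $t_j\sim N(0,k_j)$. Let $\mathcal L(u)=\mathbb Ee^{u\varepsilon_1}$. Taking expectations gives
$$\frac{\mathbb E\ell(\varepsilon)}{\mathbb E\ell(G)}=\int F\,d\gamma',\qquad F(\zeta)=\prod_i\mathcal L(\theta_i+\mathrm i\zeta_i)\,e^{-(\theta_i+\mathrm i\zeta_i)^2/2}.\tag{C.2}$$
Here $\gamma'\propto e^{-\|\zeta\|^2/2}\gamma$ is the law $N(0,R)$, with $R=K(I+K)^{-1}\preceq\Pi$.

**Step 2: low frequencies.** For complex $u$ near zero, $\log\mathcal L(u)-u^2/2=\kappa u^3/6+O(|u|^4)$. Let $\mathcal M=\{\|\zeta\|_\infty\le r\}$, where $r$ is a small constant. By Jensen's inequality, $\sum_i\theta_i^4\le\Gamma(f_4)\le\mathcal E^2$, so we may assume $\|\theta\|_\infty\le r$. On $\mathcal M$,
$$\log F=\frac\kappa6(Y_1+\mathrm iY_2)+O(\mathcal E^2+Y_3),$$
with an implied constant independent of $r$, where
$$Y_1=\sum_i(\theta_i^3-3\theta_i\zeta_i^2),\qquad Y_2=\sum_i(3\theta_i^2\zeta_i-\zeta_i^3),\qquad Y_3=\sum_i\min\{\zeta_i^4,r^2\zeta_i^2\}.$$
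We bound these three variables under $\gamma'$.

- Under $\Gamma$, $\Pi x$ has law $N(\theta,\Pi-R)$, so $\gamma'(Y_1)=\Gamma(f_3)$. The variance of $Y_1$ is $18\sum_{i,l}\theta_i\theta_lR_{il}^2\le18\sum_i\theta_i^2h_i\le C\mathcal E^2$. As $Y_1$ is a quadratic polynomial, $\gamma'(e^{c|Y_1|/\mathcal E})\le C$.
- The variable $Y_2$ is centered, and (P1) gives $\gamma'(Y_2^2)\le9\sum_i\gamma'((\theta_i^2-\zeta_i^2)^2)\le C\mathcal E^2$.
- We have $\gamma'(Y_3^2)^{1/2}\le C\sum_ih_i^2\le C\delta^2$, and $Y_3^{1/2}$ is $2r$-Lipschitz. By (P1), for any prescribed $C_2$, we have $\gamma'(e^{C_2Y_3})\le C$ once $r$ is small enough.

We fix $C_2$ large, then $r$, then $c_1$. From $|e^v-1|\le|v|e^{|\operatorname{Re}v|}$ and the Cauchy-Schwarz inequality,
$$\int_{\mathcal M}|F-1|\,d\gamma'\le C\mathcal E.\tag{C.3}$$
Moreover, $\gamma'(\mathcal M^c)\le3r^{-4}\sum_ih_i^2\le C\delta^2$.

**Step 3: a positive definite majorant.** Let $\phi_i$ and $\sigma_i^2$ be the characteristic function and the variance of the noise law tilted by $e^{\theta_ix}$. For small $r$, we have $\sigma_i^2\in[1/2,2]$, and the tilted fourth moments are bounded. Set
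$$\psi_i=\tfrac12(1-|\phi_i|^2),\qquad\Psi(\zeta)=e^{-\sum_i\psi_i(\zeta_i)},\qquad\bar F=F(0)\,\Psi\,e^{\|\zeta\|^2/2}.$$
Since $|F|=F(0)e^{\|\zeta\|^2/2}\prod_i|\phi_i(\zeta_i)|$ and $|\phi_i|\le e^{-\psi_i}$, we have $|F|\le\bar F$ everywhere. On $\mathcal M$, we also have $\bar F\le|F|e^{CY_3}$, with $C$ independent of $r$. Step 2 thus gives $\int_{\mathcal M}\bar F\,d\gamma'\le C$.

Let $\pi$ be the probability measure proportional to $\bar F\gamma'$, that is, to $\Psi\gamma$. Then
$$\int_{\mathcal M^c}|F|\,d\gamma'\le C\,\frac{\pi(\mathcal M^c)}{\pi(\mathcal M)}.\tag{C.4}$$

The function $\Psi$ is the characteristic function of a compound Poisson vector $\Upsilon$. Hence, for all $v\in\mathbb R^n$,
$$\int\Psi(\zeta+v)\,\gamma(d\zeta)=\mathbb E\big[e^{\mathrm iv^\top\Upsilon}e^{-\Upsilon^\top K\Upsilon/2}\big]\le\int\Psi\,d\gamma.\tag{C.5}$$
This has two consequences. First, shifting the Gaussian vector $t$ gives
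$$\pi(e^{\alpha^\top t})\le e^{\sum_jk_j\alpha_j^2/2}\quad\text{for all }\alpha\in\mathbb R^p.\tag{C.6}$$
Second, the left-hand side of (C.5) has a non-positive Hessian at $v=0$, which means that
$$\pi\Big[\Big(\sum_iv_i\psi_i'(\zeta_i)\Big)^2\Big]\le\pi\Big[\sum_iv_i^2\psi_i''(\zeta_i)\Big]\le\sum_iv_i^2\sigma_i^2 .$$

Write $\zeta=\zeta'+\zeta''$, with $\zeta'_i=\psi_i'(\zeta_i)/\sigma_i^2$. Taking $v_i=A_{ij}/\sigma_i^2$ and summing over $j$ gives
$$\pi(\|A^\top\zeta'\|^2)\le2p.\tag{C.7}$$
If $W_i$ is the difference of two independent tilted variables, then $\psi_i'(u)=\frac12\mathbb E[W_i\sin(uW_i)]$. Hence $|\zeta''_i|\le C\min\{|\zeta_i|^3,|\zeta_i|\}$, and
$$\|\zeta''\|_1\le C\|\zeta\|^2,\qquad\|\zeta''\|\le C\|\zeta\|.\tag{C.8}$$

**Step 4: high frequencies.** We show that $\pi(\mathcal M^c)\le C\mathcal E$. Since $\zeta_i^2\le h_i\|\zeta\|^2$, we have $\|\zeta\|^2\ge r^2\lambda n/p$ on $\mathcal M^c$.

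If $\chi=p^{1/2}$, then (C.6) gives $\pi(\|\zeta\|^2)\le\sum_jk_j/\lambda\le S^{3/2}n/(\lambda p)$, and Markov's inequality concludes.

Assume now that $\chi=\Lambda^2$. Put
$$L=\Lambda/\lambda^2,\qquad t'=(Lt_T,t_{T^c}),\qquad\rho^2=L\|t_T\|^2+\|B_{T^c}t_{T^c}\|^2.$$
The vectors $B_Tt_T$ and $B_{T^c}t_{T^c}$ are orthogonal, with $\|B_Tt_T\|^2\le\|t_T\|^2/\lambda$ and $\|B_{T^c}t_{T^c}\|^2\ge\lambda\|t_{T^c}\|^2$. Therefore $\|\zeta\|\le\rho$ and $\|t'\|\le L^{1/2}\rho$. Moreover,
$$\zeta^\top At'=\rho^2+(B_Tt_T)^\top A_{T^c}t_{T^c}\ge\rho^2-L^{1/2}\|t_T\|\,\|B_{T^c}t_{T^c}\|\ge\rho^2/2 .$$

Order the variables so that $k_1\ge k_2\ge\cdots$. For an integer $l\ge0$, let $v^{(l)}=\sum_{j\ge2^l}t'_jA_j$. By (A3),
$$\|At'-v^{(l)}\|_\infty\le\big((2^l-1)L/n\big)^{1/2}\rho.$$
We split the entries of $v^{(l)}$ at a level $\beta>0$ and use (C.8), to get
$$\frac{\rho^2}2\le L^{1/2}\rho\,\|A^\top\zeta'\|+C\rho^3\Big(\frac{(2^l-1)L}n\Big)^{1/2}+C\beta\rho^2+C\beta^{-3}\rho\,\|v^{(l)}\|_8^4 .$$
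Each of the first three terms can be made at most $\rho^2/8$.

- For the first, by (C.7), this fails on a part of $\mathcal M^c$ of $\pi$-measure at most $CLp^2/n\le C\delta^2$.
- For the second, we take the largest $l$ with $(2^l-1)L\rho^2\le c_2n$, where $c_2$ is a small constant.
- For the third, we take $\beta$ to be a small constant.

On the rest of $\mathcal M^c$, there is thus some $l\ge0$ with $\|v^{(l)}\|_8^8\ge c\rho^2\ge c\,2^{-l}n/L$.

Since $(k_j/n')^{2/3}\le S/j$, we have $\sum_{j\ge2^l}k_j/n'\le S^{3/2}2^{-l/2}$. By (C.6) and (A3), each entry of $v^{(l)}$ is subgaussian under $\pi$, with variance proxy $(L/\chi)^2S^{3/2}2^{-l/2}$. Markov's inequality now gives
$$\pi(\mathcal M^c)\le C\delta^2+C\sum_{l\ge0}2^lL\cdot(L/\chi)^8S^62^{-2l}\le C(\delta^2+S^6).$$

**Step 5: conclusion.** Step 4 and (C.2)–(C.4) prove the first claim, and show that $\int|F|\,d\gamma'\le C$. Multiplying $\ell(x)$ by $e^{\pm uk_jB_j^\top(x-\theta)}$ multiplies the integrand of Step 1 by $e^{k_ju^2/2}e^{\mp\mathrm iut_j}$. Hence
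$$\mathbb E\big[\ell(\varepsilon)e^{\pm uk_jB_j^\top(\varepsilon-\theta)}\big]\le Ce^{k_ju^2/2}\,\mathbb E\ell(G).$$
The second claim follows by Markov's inequality. ∎

### C.2 Proof of Proposition 2.1

**Sequential tests.** Let $k$ range over the powers of two in $[1,n']$, and set $g_k=(2\log(en'/k)/k)^{1/2}$. Then $g_{k/2}\le2g_k$, $e^{-kg_k^2/2}\le k/n'$, and
$$\sum_kg_k(k/n')^{2/3}\le C(n')^{-1/2}=C\delta/p.\tag{C.9}$$

Given a real number $z$, let $\bar\xi_k$ be the average of the first $k$ terms of an auxiliary i.i.d. standard normal sequence. The test stops at the first $k$ such that $a=z+\bar\xi_k$ is at distance more than $2g_k$ from $\{-\nu,\nu\}$, and returns $(k,a)$. It fails if there is no such $k$. Given $z+\bar\xi_k$, the law of the earlier averages $z+\bar\xi_{k'}$ does not depend on $z$. Hence the output has law $e^{-k(z-a)^2/2}\,\mathfrak m(dk,da)$, for a measure $\mathfrak m$ that does not depend on $z$.

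We run independent tests on the coordinates of $z(x)$. If none fails, we obtain $\omega=(k_j,a_j)_{j\le p}$, and we set $s(\omega)=\operatorname{pat}(a)$ and
$$I_\omega=\{x:\ \forall j,\ |z_j(x)-a_j|\le g_{k_j}\},\qquad O_\omega=\{x:\ \forall j,\ |z_j(x)-a_j|\le2g_{k_j}\}.$$
By Lemma B.1, the Lasso has pattern $s(\omega)$ on $O_\omega$, and $z$ may be replaced by $z^{s(\omega)}$ in both definitions. In particular, both sets are convex.

On the event $\{x\in O_\omega\}$, the joint law of $(x,\omega)$ has density
$$\ell_\omega(x)=\exp\Big(-\frac12\sum_jk_j\big(z_j^{s(\omega)}(x)-a_j\big)^2\Big)$$
with respect to the product of the law of $x$ and $\mathfrak m^{\otimes p}$. This is a window as in Appendix C.1. We write $\Gamma_\omega,\theta_\omega,S_\omega,\mathcal E_\omega$ for the associated quantities, and $Z_\omega=\mathbb E\ell_\omega(G)$.

**Gaussian noise.** Take $x=G$. Conditionally on the auxiliary sequences, test $j$ reaches stage $k$ with probability at most $Cg_k$. This follows from the density bound of Lemma B.1, applied at stage $k/2$, and it is trivial for $k=1$. Likewise, the test fails with probability at most $C\delta/p$. Also, $\mathbb P(|\bar\xi_k|>g_k)\le2k/n'$.

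Let $\mathbb Q(d\omega)=Z_\omega\Gamma_\omega(I_\omega)\,\mathfrak m^{\otimes p}(d\omega)$ be the law of $\omega$ restricted to the event that no test fails and $G\in I_\omega$. Summing over $j$ and $k$ with (C.9), we obtain
$$\mathbb Q(1)\ge1-C\delta,\qquad\int S_\omega\,d\mathbb Q\le C\delta.\tag{C.10}$$

Under $\Gamma_\omega$, the variable $z_j^{s(\omega)}(x)$ has variance at most $1/k_j\le g_{k_j}^2$. Hence $O_\omega$ contains the 1-neighborhood of $I_\omega$, in the coordinates where $\Gamma_\omega$ is standard. Since $\Phi(u+1)-\Phi(u)\ge c\,\Phi(u)(1-\Phi(u))$ for all $u$, (P1) gives
$$\int\big(1-\Gamma_\omega(I_\omega)\big)\,d\mathbb Q\le C\int Z_\omega\Gamma_\omega(O_\omega\setminus I_\omega)\,d\mathfrak m^{\otimes p}\le C\big(1-\mathbb Q(1)\big)\le C\delta .$$

Call $\omega$ *good* if $\Gamma_\omega(I_\omega)\ge1-c_3$, where $c_3<1/2$ is a small constant. The other $\omega$ have $\mathbb Q$-measure at most $C\delta$. For good $\omega$ and $f\in\{f_3,f_4\}$, (P2) and the Cauchy-Schwarz inequality give $\Gamma_\omega(|f|)\le2\Gamma_\omega(|f|1_{I_\omega})$. Thus $\int_{\rm good}\Gamma_\omega(|f|)\,d\mathbb Q\le2\,\mathbb E|f(G)|$. With (C.1) and (C.10), this yields
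$$\int_{\rm good}\mathcal E_\omega\,d\mathbb Q\le C\delta .$$

**General noise.** Let $\omega$ be good. The convex set $I_\omega$ has $\Gamma_\omega$-measure more than $1/2$, so it contains $\theta_\omega$. Therefore $x\notin O_\omega$ implies $|B_j^\top(x-\theta_\omega)|>g_{k_j}$ for some $j$. Since $\sum_jk_j/n'\le S_\omega$, Lemma C.1 gives
$$\mathbb E\big[\ell_\omega(\varepsilon)1_{O_\omega}(\varepsilon)\big]\ge Z_\omega(1-C\mathcal E_\omega)_+ .$$
This also holds when $\mathcal E_\omega>c_1$, if we take $C\ge1/c_1$. Consequently,
$$\mathbb P(\operatorname{sign}\hat w\in\mathcal P)\ge\int_{{\rm good},\ s(\omega)\in\mathcal P}(1-C\mathcal E_\omega)_+\,d\mathbb Q\ge\mathbb Q\big(s(\omega)\in\mathcal P\big)-C\delta .$$
By (C.10), the right-hand side is at least $\mathbb P(\operatorname{sign}\hat w^{\rm G}\in\mathcal P)-C\delta$. The same bound for the complement of $\mathcal P$ completes the proof. ∎

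### C.3 Proofs of Propositions 2.3 and 3.1

By Lemma B.1, $\mathbb P(\hat w_j^{\rm G}=0)\le2\lambda^{-1/2}\nu$. The union bound and Proposition 2.1 give the first part of Proposition 2.3.

For the second part, $\hat w_j=0$ if and only if $|A_j^\top\varepsilon|\le\nu$. By Stirling's formula, this event has probability of order $\nu+n^{-1/2}$. For $j\ne l$, the two variables $\frac12n^{1/2}(A_j\pm A_l)^\top\varepsilon$ are independent sums of $n/2$ signs. Hence $\mathbb P(\hat w_j=\hat w_l=0)\le C(\nu+n^{-1/2})^2$, and the second moment method concludes.

For Proposition 3.1, the function $A_j^\top r(\cdot)$ of Lemma B.2 is odd and $Q_{jj}^{1/2}$-Lipschitz, so zero is a median of $A_j^\top r(G)$. We apply (P1), and then Proposition 2.1. ∎

## Appendix D. Proofs of lower bounds

Changing the signs of both $X$ and $\varepsilon$ leaves the estimate unchanged, so we may assume $\kappa<0$. We use a small parameter $\eta>0$, fixed at the end in terms of the noise law. Constants depend only on that law, unless they carry a subscript $\eta$. Notations are local to this appendix.

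### D.1 The design

Let $k=4^l$ be the largest power of four with $2k+1\le p$, and set
$$N'=\lfloor n/(4k)\rfloor,\qquad N=\lfloor\eta^2N'\rfloor,\qquad\Delta=(k/N)^{1/2}.$$
By taking $p\ge C_\eta$ and $n\ge C_\eta p$, we may assume that $k$ and $N$ are as large as needed in terms of $\eta$. Note that $\Delta\ge k/n^{1/2}\ge cp/n^{1/2}$ and $N\ge c_\eta n/p$.

Among the rows, choose disjointly $k$ *short* blocks of size $N$, $k$ *long* blocks of size $N'$, and one block of size $\lfloor n/4\rfloor$. Their normalized indicator vectors form $U\in\mathbb R^{n\times k}$, $U'\in\mathbb R^{n\times k}$ and $u_0\in\mathbb R^n$. At least $n/4$ rows remain. On more than $n/8$ of these, place $p-2k-1$ normalized columns of a Hadamard matrix, which form a matrix $W$.

Let $H=(\frac12\mathbf 1\mathbf 1^\top-I_4)^{\otimes l}$. This matrix is symmetric and orthogonal, and $H\mathbf 1=\mathbf 1$. Let $H'$ be the orthogonal Sylvester-Hadamard matrix of order $k$. Its rows are eigenvectors of $H$ with eigenvalues $\pm1$, so $H$, $H'$ and $H'H$ all have entries $\pm k^{-1/2}$. With $F=U'H'$, define
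$$\bar A=\Big[\ \frac\eta4\big(u_0+k^{-1/2}U\mathbf 1\big),\quad(U+F)H,\quad\eta F,\quad W\ \Big].$$
All entries of $\bar A$ are bounded by $C_\eta n^{-1/2}$. In the orthonormal system $(u_0,U,F,W)$, the matrix $\bar A$ is block triangular, with bounded blocks and with diagonal blocks $\eta/4,H,\eta I,I$. Its singular values thus lie in $[c_\eta,C]$.

For a small constant $c'_\eta$, the design $X=c'_\eta n^{1/2}\bar A$ satisfies (A3) and $\lambda I\preceq Q\preceq I$, with $\lambda$ depending only on $\eta$. We take $\nu=c'_\eta\eta$. The sign pattern is then that of the Lasso with matrix $\bar A$ and penalty $\eta$. Since $\nu/Q_{11}^{1/2}=2\sqrt2$, Proposition 3.1 gives $\mathbb P(\hat w_1^{\rm G}\ne0)\le2\Phi(-2\sqrt2)<0.005$.

### D.2 Reduction to block sums

To treat the original data and the bootstrap together, we give observation $i$ a deterministic weight $q_i\ge0$. Let $(v,v_3)$ be $(1,1)$ or $(2,5)$. We call the weights *balanced* if, in each of the $2k+1$ blocks, the averages of $q_i,q_i^2,q_i^3$ are within $\eta$ of $1,v,v_3$, and the average of $q_i^6$ is at most $204$. Unit weights are balanced.

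Fix balanced weights, and set
$$\mathbf V=(V,V')=[U,F]^\top\operatorname{diag}(q)\varepsilon,\qquad Y=u_0^\top\operatorname{diag}(q)\varepsilon,\qquad\Omega=[U,F]^\top\operatorname{diag}(q)[U,F].$$
The operator norm of $\Omega-I$ is at most $\eta$.

The columns of $W$ decouple from the others. Without them and without the first column, the fitted values are $Ux+Fx'$, where $\mathbf x(\mathbf V)=(x,x')$ minimizes
$$\tfrac12\mathbf x^\top\Omega\mathbf x-\mathbf V^\top\mathbf x+\eta\|Hx\|_1+\|x'-x\|_1 .$$
The map $\mathbf x(\cdot)$ is odd, and it is 2-Lipschitz by strong convexity. Let $(r,r')=\mathbf V-\Omega\mathbf x$ and $h_\Omega(\mathbf V)=k^{-1/2}\mathbf 1^\top r$. By Lemma B.2, applied with rows scaled by $q_i^{1/2}$,
$$\text{the first coefficient is positive if }Y+h_\Omega(\mathbf V)>4,\text{ and negative if }Y+h_\Omega(\mathbf V)<-4.\tag{D.1}$$
For unit weights, it is zero otherwise.

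Write $h=h_I$, which is odd and 1-Lipschitz. Comparing optimality conditions gives
$$h_\Omega(\mathbf V)=h\big(\mathbf V+(I-\Omega)\mathbf x(\mathbf V)\big).\tag{D.2}$$
In particular, $h_\Omega$ is odd and 2-Lipschitz.

Let $[\,\cdot\,]_t$ denote coordinatewise clipping to $[-t,t]$. For $\Omega=I$, put $\xi=r+r'$ and $\rho=-r'$. The optimality conditions are $H\xi\in\eta\,\partial\|\cdot\|_1(Hx)$ and $r'\in\partial\|\cdot\|_1(x'-x)$. They imply $H\xi=[H\xi+Hx]_\eta$ and $r'=[r'+(x'-x)/2]_1$, that is,
$$\rho=\big[(V-V'-\xi)/2\big]_1,\qquad\xi=H\big[H(V-\rho)\big]_\eta,\qquad h(\mathbf V)=k^{-1/2}\mathbf 1^\top(\xi+\rho).\tag{D.3}$$

### D.3 A perturbation lemma

The vector $\xi$ has norm at most $\eta k^{1/2}$, which may be much larger than the bias $\Delta$ that we seek. The next lemma shows that it hardly affects the increments of $h$.

Let $\theta=\eta^{2/3}$. For $\mathbf g=(g,g')\in\mathbb R^{2k}$, put $a=(g-g')/2$ and $a'=H(g-[a]_1)$. We call $\mathbf g$ *regular* if $\|\mathbf g\|\le Ck^{1/2}$, and at most $C\theta k$ indices satisfy $||a_j|-1|\le\theta$ or $|a'_j|\le2\theta$.

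For a large enough constant $C_3$, let $\|x\|_*$ be the largest Euclidean norm of a subvector of $x$ with at most $C_3\theta k$ entries. By Hölder's inequality,
$$\|x\|_*\le(C_3\theta k)^{1/4}\|x\|_4.\tag{D.4}$$

**Lemma D.1.** *Let $\mathbf g$ be regular, and let $D\in\mathbb R^k$ and $\Xi\in\mathbb R^{2k}$ have norms at most $C\eta k^{1/2}$. With $d=[a+D/2]_1-[a]_1$, we have*
$$\big|h(\mathbf g+\Xi+(D,0))-h(\mathbf g+\Xi)-k^{-1/2}\mathbf 1^\top d\big|\le4\|D\|_*+3\|H(D-d)\|_* .$$

*Proof.* Let $(\rho_0,\xi_0)$ and $(\rho_1,\xi_1)$ be the vectors of (D.3) at $\mathbf g+\Xi$ and at $\mathbf g+\Xi+(D,0)$. Put $E_1=\|\rho_1-\rho_0-d\|$ and $E_2=\|\xi_1-\xi_0\|$. The quantity to bound is at most $E_1+E_2$. We use twice that a vector of norm $O(\eta k^{1/2})$ has $O(\theta k)$ entries larger than $\theta/2$ in magnitude.

There is a vector $\omega$ of norm $O(\eta k^{1/2})$ such that
$$\rho_0=[a+\omega]_1,\qquad\rho_1=\big[a+\omega+D/2-(\xi_1-\xi_0)/2\big]_1.$$
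The $j$-th entry of $[a+\omega+D/2]_1-[a+\omega]_1-d$ is at most $|D_j|$ in magnitude. It vanishes when $||a_j|-1|>\theta$ and $|\omega_j|,|D_j|\le\theta/2$, because clipping is then affine on the relevant interval. Hence
$$E_1\le E_2/2+\|D\|_*.$$

At both points, the argument $H(V-\rho)$ in (D.3) is within $O(\eta k^{1/2})$ of $a'$. Outside $O(\theta k)$ indices, the two arguments thus have the same sign and exceed $\eta$ in magnitude, so $H(\xi_1-\xi_0)$ vanishes there. Hence
$$E_2\le\|H(D-\rho_1+\rho_0)\|_*\le\|H(D-d)\|_*+E_1 .$$
Solving these two inequalities gives the result. ∎

### D.4 The bias

**Lemma D.2.** *For balanced weights, $\mathbf V$ can be coupled with a centered normal vector $\mathbf G$, with covariance at most $3I$, so that*
$$h_\Omega(\mathbf V)=h_\Omega(\mathbf G)+\bar c\,\Delta+\mathcal R .$$
*Here $\bar c>0$ depends only on $\kappa,v,v_3$, and for small enough $\eta$,*
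$$\mathbb E|\mathcal R|\le C\eta^{1/12}\Delta,\qquad\mathbb P(|\mathcal R|>\bar c\Delta/4)\le Ce^{-c_\eta\Delta^2}.$$

*Proof.* **Coupling.** We apply (P4) independently to each short and long block. Each normalized block sum becomes a centered normal variable with the same variance, plus an error. The errors $D_j$ (short blocks) and $D'_j$ (long blocks) are centered and uniformly subgaussian, with
$$\mathbb ED_j^4\le C/N^2,\qquad\mathbb ED_j'^4\le C\eta^4/N^2.$$
Thus $\mathbf V=\mathbf G+(D,H'^\top D')$. Rescaling each normal block variable to variance $v$ turns $\mathbf G$ into a vector $\mathbf g\sim N(0,vI_{2k})$, with $\|\mathbf G-\mathbf g\|\le\eta\|\mathbf g\|$. The triples $(g_j,g'_j,D_j)$ are independent, and $g'$ is independent of $(g,D)$.

**Regularity.** Each $a_j$ has density at most one. So does each $a'_j$, because it increases at rate at least $1/2$ when $g$ moves along the unit vector $H_j$. We bound each count in the definition of regularity by a sum of $\theta^{-1}$-Lipschitz bump functions. This sum has mean $O(\theta k)$, and it is $O(k^{1/2}/\theta)$-Lipschitz in $\mathbf g$. By (P1), $\mathbf g$ is regular with probability at least $1-Ce^{-c_\eta k}$.

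**Mean of $d$.** Let $f(x)=\mathbb E[(x-g'_1)/2]_1$, a smooth function with bounded derivatives. Since $|G_j-g_j|\le\eta|g_j|$,
$$\mathbb Ed_j=\mathbb E\big[f(g_j+D_j)-f(g_j)\big]=\mathbb Ef(V_j)-\mathbb Ef(G_j)+O(\eta N^{-1/2}).$$
We replace the summands of $V_j$ by normal ones, one at a time. By Taylor's formula, summand $i$ contributes
$$\frac{\kappa q_i^3}{6N^{3/2}}\,\mathbb Ef'''(T_i)+O(q_i^4/N^2),$$
where $T_i$ is the sum of the other summands at that stage. The same replacement argument gives $\mathbb Ef'''(T_i)=\mathbb Ef'''(g_j)+O(\eta+(1+q_i)N^{-1/2})$.

Let $\varphi$ be the density of $N(0,2v)$. Then $\mathbb Ef'(g_j+x)=\frac12\int_{-2}^2\varphi(u-x)\,du$, so $\mathbb Ef'''(g_j)=\varphi'(2)<0$. Since the weights are balanced,
$$N^{1/2}\,\mathbb Ed_j=\bar c+O(\eta),\qquad\bar c=\kappa v_3\varphi'(2)/6>0.\tag{D.5}$$

**Error terms.** Define
$$\mathcal S=\|D'\|+\eta\|D\|+\|D\|_*+\|H(D-d)\|_*+\big|k^{-1/2}\mathbf 1^\top d-\bar c\Delta\big| .$$
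Each of $d$ and $D-d$ has independent coordinates, bounded in magnitude by those of $D$. The first two terms of $\mathcal S$ have mean $O(\eta\Delta)$. By (D.5), the last one has mean $O(\eta\Delta+N^{-1/2})=O(\eta\Delta)$. By (D.4), the third one has mean $O(\theta^{1/4}\Delta)$.

For the fourth term, (D.5) and $H\mathbf 1=\mathbf 1$ show that $\mathbb EH(D-d)$ equals $-\bar cN^{-1/2}\mathbf 1$ plus a vector of norm $O(\eta\Delta)$. By independence, the centered entries of $H(D-d)$ have fourth moments $O(N^{-2})$. So (D.4) again gives a mean $O(\theta^{1/4}\Delta)$. Altogether, $\mathbb E\mathcal S\le C\eta^{1/6}\Delta$.

Each of the five terms is a convex 1-Lipschitz function of one of $D'$, $D$, $D-d$ and $d$. Lemma A.1 therefore gives
$$\mathbb P(\mathcal S>C\eta^{1/6}\Delta)\le10e^{-c\eta^2\Delta^2}.$$

**Conclusion.** Suppose that $\mathbf g$ is regular and $\mathcal S\le\Delta$. Then $\|D\|\le\Delta/\eta\le\eta k^{1/2}$, as we may assume $N\ge\eta^{-4}$. The vector $\Xi=\mathbf G-\mathbf g+(I-\Omega)\mathbf x(\mathbf G)$ has norm $O(\eta k^{1/2})$. By (D.2) and the Lipschitz bounds,
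$$h_\Omega(\mathbf V)-h_\Omega(\mathbf G)=h(\mathbf g+\Xi+(D,0))-h(\mathbf g+\Xi)+O(\|D'\|+\eta\|D\|).$$
Lemma D.1 then yields $|\mathcal R|\le C\mathcal S$. Since $k\ge\Delta^2$, the tail bound follows.

The complementary event has probability at most $C\eta^{1/6}$, by Markov's inequality and because $k$ is large. Also $\mathbb E\mathcal R^2\le C\Delta^2$, because $h_\Omega$ is 2-Lipschitz. The Cauchy-Schwarz inequality gives the bound on $\mathbb E|\mathcal R|$. ∎

### D.5 Proof of Proposition 2.2

Take unit weights, and let $\psi(x)=\Phi(x-4)-\Phi(-x-4)$. This function is odd, 1-Lipschitz and bounded by one, and its derivative is positive. The variable $Y$ is independent of $\mathbf V$. By (D.1) and the univariate Berry-Esseen theorem,
$$\mathbb P(\hat w_1>0)-\mathbb P(\hat w_1<0)=\mathbb E\psi(h(\mathbf V))+O(n^{-1/2}).$$
The variable $h(\mathbf G)$ is symmetric, with variance at most one. Hence $\mathbb E\psi(h(\mathbf G)+t)\ge c\min\{t,1\}$ for all $t\ge0$.

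If $\Delta\le1$, Lemma D.2 gives $\mathbb E\psi(h(\mathbf V))\ge(c-C\eta^{1/12})\Delta$. If $\Delta>1$, it gives
$$\mathbb E\psi(h(\mathbf V))\ge\mathbb E\psi\big(h(\mathbf G)+\bar c\Delta/2\big)-2\,\mathbb P(|\mathcal R|>\bar c\Delta/2)\ge c-C\eta^{1/12}.$$
We now fix $\eta$ small enough for these bounds, and for Lemma D.2 with both values of $(v,v_3)$. Since $\Delta\ge k/n^{1/2}$ and $k$ is large, the term $O(n^{-1/2})$ is absorbed. ∎

### D.6 Proof of Proposition 3.2

The Gaussian claim was proved in Appendix D.1. Fix balanced weights. The variables $Y$ and $h_\Omega(\mathbf G)$ are centered and uniformly subgaussian, by (A2) and (P1).

If $\bar c\Delta>16$, then $Y+h_\Omega(\mathbf V)\le4$ requires one of $Y$, $h_\Omega(\mathbf G)$ and $\mathcal R$ to be smaller than $-\bar c\Delta/4$. By (D.1) and Lemma D.2, the first coefficient is thus positive with probability at least $1-Ce^{-c_\eta\Delta^2}$. If $\bar c\Delta\le16$, this bound is trivial for large $C$. Unit weights give the claim about $\hat w_1$.

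For the bootstrap, the weights are multinomial and independent of $\varepsilon$, so it remains to show that they are balanced with high probability. They are distributed as i.i.d. Poisson variables of mean one conditioned to sum to $n$, an event of probability at least $cn^{-1/2}$. The Poisson moments of orders $1,2,3,6$ are $1,2,5,203$.

Truncating the Poisson variables at $N^{1/13}$ changes these moments by at most $\eta/2$, and it changes some variable with probability at most $Cne^{-N^{1/13}}$. By Hoeffding's inequality, each of the four block averages of the truncated variables deviates from its mean by more than $\eta/2$ with probability at most $2e^{-\eta^2N^{1/13}/2}$. By the union bound, the bootstrap weights are balanced with $(v,v_3)=(2,5)$, except with probability $Cn^{3/2}e^{-c_\eta(n/p)^{1/13}}$. ∎
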